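# Every fixed linear difference formula can drive consensus-based optimization to infinity on a nonsmooth convex program

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the theory of the extra-step consensus-based optimization method of Wei, Wu and Bian extends beyond summable step sizes. We work in dimension $d\ge2$, with drift and noise satisfying $(1-\lambda)^2+\delta^2<1$, nonincreasing difference intervals $\sigma_k$, and nonsummable steps $\alpha_k=o(\sigma_k)$. The objective is convex, and $\kappa$ bounds the ratio of its Lipschitz constant to its rate of linear growth. First, we show that forward differences have the exact threshold $\kappa=\sqrt{d/(d-1)}$. Below it, the particles approach the minimizer up to $\mathcal O(\lim_k\sigma_k)$. Above it, there is a norm on which they reach consensus and escape to infinity almost surely, from every initial configuration and at the largest possible speed. Second, assuming also $\sigma_k-\sigma_{k+1}=o(\alpha_k)$, we prove almost sure escape for every fixed linear formula that is exact on affine functions. For a formula with $m$ nodes and norm $\Lambda$, this happens on some objective with $\kappa=\mathcal O(\Lambda^2m^2)$. Third, we show that the order $m^2$ is optimal in the plane for formulas of bounded norm.

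## 1 Introduction

Minimizing a function $f:\mathbb R^d\to\mathbb R_+$ from its values alone is a basic task in simulation and machine learning. Consensus-based optimization (CBO), introduced by Pinnau et al. [1], does so with $N$ particles that drift toward a weighted average and fluctuate around it. Carrillo et al. [2] introduced componentwise noise, and Ha et al. [3] analyzed a time-discrete version for fixed $N$.

In a recent work, Wei, Wu and Bian [4] add a step $-\alpha_kg(x^{i,k})$ to the scheme of [3], where $g$ is the forward-difference gradient with interval $\sigma$. They call the result the extra-step CBO (ESCBO) algorithm. For Lipschitz $f$ and $(1-\lambda)^2+\delta^2<1/2$, they prove consensus if $\alpha_k\to0$ [4, Theorems 4.1 and 4.3], and convergence to a common point if $\sum_k\alpha_k<\infty$ [4, Theorem 4.6]. Their error estimate [4, Theorem 5.1] has a hypothesis that forces $\sum_k\alpha_k=\mathcal O(1/\beta)$, where $\beta$ is the weight parameter. The proofs use only that $g$ is bounded and Lipschitz, so central differences or interpolation may be used instead [4, Remark 2.1].

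The extra step is thus motivated as a descent step but analyzed as a perturbation of finite total length. The natural improvement would exploit descent and allow nonsummable steps, such as $\alpha_k=1/(2k)$ in the first experiment of [4]. One would expect this to work at least for convex $f$, and at least if $\sigma$ is sent to zero. We determine when it does.

For smooth functions, difference gradients have small errors [5], and schedules with $\sigma_k\to0$ and $\alpha_k/\sigma_k\to0$ are classical [6, 7]. For nonsmooth functions, several failures are known. Coordinate search can stall at a kink [8]. Khan and Yuan [9] show that central coordinate differences of directional derivatives give a subgradient in two variables, but not in three. Asl and Overton [10] use a kinked valley to defeat the gradient method with a line search, and our examples are valleys of this general kind. Fresh randomization is the standard remedy [11, 12]. The lower bounds in [13, 14] concern the query cost of arbitrary deterministic methods. To our knowledge, earlier work gives neither escape from every starting point on a coercive convex function nor the conditioning at which it begins.

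**Contributions.** Let $\mathcal F_d(\kappa)$ be the class of convex $\kappa$-Lipschitz functions with $f(x)-f^*\ge\|x-x^*\|$. The first three results assume $d\ge2$, $(1-\lambda)^2+\delta^2<1$, nonincreasing $\sigma_k$, $\alpha_k=o(\sigma_k)$ and $\sum_k\alpha_k=\infty$. They hold almost surely, for every $N$, every $\beta$ and all initial data.

- With forward differences and $\kappa<\sqrt{d/(d-1)}$, the limiting error on $\mathcal F_d(\kappa)$ is $\mathcal O(\lim_k\sigma_k)$. For every $\kappa>\sqrt{d/(d-1)}$, an explicit norm in $\mathcal F_d(\kappa)$ gives
$$\|x^{i,k}\|\sim\Big(\sqrt{(d-1)(\kappa^2-1)}-1\Big)\sum_{n<k}\alpha_n ,$$
and no function in the class gives faster escape (Theorems 5.1 and 5.3). In high dimension, distorting the Euclidean norm by a factor of about $1+1/(2d)$ is enough.
- If also $\sigma_k-\sigma_{k+1}=o(\alpha_k)$, then every fixed linear formula that is exact on affine functions makes the particles escape on some $f\in\mathcal F_d(3400\Lambda^2m^2)$ (Theorem 6.2). Here $m$ is the number of nodes and $\Lambda$ is the norm of the formula. No symmetry of the nodes or sign condition on the weights is required.
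- In the plane, a formula with $m$ nodes and $\Lambda\le2$ has limiting error $\mathcal O(\lim_k\sigma_k)$ whenever $\kappa<m^2/15$ (Theorem 6.3).
- For summable steps that are small relative to $\sigma_k$, the same norm forces a mean error of order $\sum_k\alpha_k$ when the particles start close enough to the minimizer, uniformly in $\beta$ and $N$ (Corollary 5.5).

These results do not contradict the theorems of [4]. They show that, among sequences $\alpha_k\to0$, summability is exactly the condition under which [4, Theorem 4.6] holds, even for norms.

The paper is organized as follows. Section 2 collects preliminaries, and Section 3 states the algorithm. Section 4 reduces the particle system to a perturbed descent iteration. Section 5 treats coordinate differences, and Section 6 treats general formulas.

## 2 Preliminaries

### 2.1 Notations

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_d$ is the standard basis, and $\mathbf 1=\sum_le_l$. We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The symbol $\odot$ denotes the componentwise product, and "a.s." means almost surely.

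### 2.2 Elementary tools

**Definition 2.1.** For $\kappa\ge1$, $\mathcal F_d(\kappa)$ is the set of convex $\kappa$-Lipschitz functions $f:\mathbb R^d\to\mathbb R_+$ with a minimizer $x^*$ such that $f(x)-f^*\ge\|x-x^*\|$ for all $x$, where $f^*=f(x^*)$.

Taking the growth rate equal to one is a normalization, since scaling $f$ amounts to scaling $\beta$ and $\alpha_k$. These functions satisfy the uniqueness, Lipschitz and growth conditions in [4, Assumptions 1, 2 and 7].

**Lemma 2.1.** *Let $f\in\mathcal F_d(\kappa)$, $\|z-x\|\le\sigma$ and $p\in\partial f(z)$. Then $\|p\|\le\kappa$ and*
$$\langle p,x-x^*\rangle\ge\|x-x^*\|-(1+\kappa)\sigma .$$

*Proof.* The first bound follows from Lipschitz continuity. For the second, add $\langle p,x-z\rangle\ge-\kappa\sigma$ to $\langle p,z-x^*\rangle\ge f(z)-f^*\ge\|x-x^*\|-\sigma$. ∎

We also use the following implication, which is immediate by induction. Let $b,\gamma_n,\varepsilon_n\ge0$ and $c\in\mathbb R$. If $y_{n+1}\le\max\{y_n-b\gamma_n,c\}+\varepsilon_n$ for $K\le n<k$, then
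$$y_k\le\max\Big\{y_K-b\sum_{n=K}^{k-1}\gamma_n,\ c\Big\}+\sum_{n=K}^{k-1}\varepsilon_n. \tag{2.1}$$

### 2.3 Gradient estimation

**Definition 2.2.** A *difference formula* consists of nodes $v_1,\dots,v_m\in\mathbb R^d$ and weights $w_1,\dots,w_m\in\mathbb R^d$ with
$$\sum_jw_j=0,\qquad\sum_jw_jv_j^\top=I_d. \tag{2.2}$$
Its gradient estimator with interval $\sigma>0$, and its *norm*, are
$$g_\sigma(x)=\frac1\sigma\sum_{j=1}^mf(x+\sigma v_j)\,w_j,\qquad\Lambda=\sup\Big\{\Big\|\sum_j\varphi(v_j)w_j\Big\|:\varphi\text{ is 1-Lipschitz}\Big\}.$$

Condition (2.2) says that the formula is exact on affine functions, and it gives $1\le\Lambda\le\sum_j\|v_j\|\|w_j\|$. The definition covers the forward and central differences
$$[g_\sigma(x)]_l=\frac{f(x+\sigma e_l)-f(x)}\sigma,\qquad[g_\sigma(x)]_l=\frac{f(x+\sigma e_l)-f(x-\sigma e_l)}{2\sigma}.$$
It also covers higher-order differences and gradients of polynomial interpolants on fixed nodes.

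Set $\bar w=\sum_j\|w_j\|$. If $f$ is $L$-Lipschitz, the definitions give
$$\|g_\sigma(x)\|\le\Lambda L,\qquad\|g_\sigma(x)-g_\sigma(y)\|\le\frac{\bar wL}\sigma\|x-y\|. \tag{2.3}$$
These are the two properties used in [4]. For forward differences, $\Lambda=\sqrt d$ and $\bar w\le2d$.

## 3 The ESCBO algorithm with a general difference formula

We state the algorithm of [4] without a stopping rule, and we allow the interval to vary.

**Algorithm 1 (ESCBO).** Choose a difference formula, $N\ge1$, $\beta>0$, $\lambda>0$, $\delta\ge0$, deterministic sequences $\alpha_k\ge0$ and $\sigma_k>0$, and initial points $x^{i,0}$, $i\in[N]$. For $k=0,1,\dots$:

1. Compute $\bar x^k=\sum_ix^{i,k}\mathrm e^{-\beta f(x^{i,k})}\big/\sum_i\mathrm e^{-\beta f(x^{i,k})}$.
2. Draw $\eta^k\sim\mathcal N(0,\delta^2I_d)$, independently of the initial points and the earlier draws.
3. For $i\in[N]$, set
$$x^{i,k+1}=x^{i,k}-\alpha_kg_{\sigma_k}(x^{i,k})+h^{i,k},\qquad h^{i,k}=-(\lambda\mathbf 1+\eta^k)\odot(x^{i,k}-\bar x^k). \tag{3.1}$$

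Unless stated otherwise, $N$, $\beta$ and the (possibly random) initial points are arbitrary.

**Assumption 1.** $\vartheta:=\sqrt{(1-\lambda)^2+\delta^2}<1$, the sequence $\sigma_k$ is nonincreasing, and $\alpha_k/\sigma_k\to0$.

**Assumption 2.** $T_k:=\sum_{n<k}\alpha_n\to\infty$.

**Assumption 3.** $\sigma_k-\sigma_{k+1}=\epsilon_k\alpha_k$ for some nonnegative sequence $\epsilon_k\to0$.

We write $\sigma_\infty=\lim_k\sigma_k$. Assumption 1 implies $\alpha_k\to0$. Assumptions 1 and 3 together imply $\sigma_{k+1}/\sigma_k\to1$.

**Remark 3.1.** For constant $\sigma_k$, Assumption 3 is automatic, and Assumption 1 is weaker than the consensus condition (4.1) of [4]. If $\vartheta<1$, all three assumptions hold for $\alpha_k=\alpha_0(k+1)^{-p}$ and $\sigma_k=\sigma_0(k+1)^{-q}$ with $\alpha_0>0$ and $0\le q<p\le1$. They also hold for the parameters in [4, Section 7.1].

## 4 Global consensus analysis

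### 4.1 Emergence of global consensus

We first show that the interaction terms $h^{i,k}$ are summable. The argument adapts the contraction estimates of [3, 4] to coordinate ranges, which are also used in [15].

**Theorem 4.1.** *Let $f$ be $L$-Lipschitz and let Assumption 1 hold. For all $i,j\in[N]$:*

*(i) $\sum_k\|x^{i,k}-x^{j,k}\|<\infty$ and $\sum_k\|h^{i,k}\|<\infty$ a.s.*

*(ii) Under Assumption 3, also $\sum_k\|h^{i,k}\|/\sigma_{k+1}<\infty$ a.s.*

*(iii) Suppose that $2\sqrt d\,\bar wL\alpha_k\le(1-\vartheta)\sigma_k$ for all $k$, and that the initial points lie in a ball of radius $R_0$. Then, conditionally on the initial points,*
$$\mathbb E\sum_k\|h^{i,k}\|\le C_0R_0,\qquad C_0:=\frac{4\sqrt{d(\lambda^2+\delta^2)}}{1-\vartheta}.$$

*Proof.* Condition on the initial points. Define $D^k\in\mathbb R^d$ by $D^k_l=\max_{i,j}|x^{i,k}_l-x^{j,k}_l|$, and let $\Delta_k=(\mathbb E\|D^k\|^2)^{1/2}$. Subtracting (3.1) for two particles and using (2.3), we obtain
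$$D^{k+1}_l\le|1-\lambda-\eta^k_l|\,D^k_l+\frac{\bar wL\alpha_k}{\sigma_k}\|D^k\|.$$
Since $\eta^k$ is independent of $D^k$, Minkowski's inequality gives
$$\Delta_{k+1}\le\Big(\vartheta+\sqrt d\,\bar wL\frac{\alpha_k}{\sigma_k}\Big)\Delta_k. \tag{4.1}$$
Hence $\Delta_k$ decays geometrically. As $\bar x^k$ is a convex combination of the particles, $|x^{i,k}_l-\bar x^k_l|\le D^k_l$. Therefore
$$\mathbb E\|x^{i,k}-x^{j,k}\|\le\Delta_k,\qquad\mathbb E\|h^{i,k}\|\le\sqrt{\lambda^2+\delta^2}\,\Delta_k .$$
The series in (i) thus have finite expectation. So does the series in (ii), because $\sigma_{k+1}/\sigma_k\to1$. In (iii), the factor in (4.1) is at most $(1+\vartheta)/2$ and $\Delta_0\le2\sqrt dR_0$. Summing the geometric series gives the bound. ∎

In particular, if $\sum_k\alpha_k<\infty$, then (2.3) and (3.1) show that all particles converge a.s. to a common point $x_\infty$.

In the proofs below, we fix a particle, drop the index $i$, and work on the event of probability one on which the relevant series converge.

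### 4.2 Distance to the minimizer

**Lemma 4.2.** *Let $f\in\mathcal F_d(\kappa)$ and let Assumptions 1 and 2 hold. Suppose that there are $b\in\mathbb R$ and $R>0$ such that, for all $\sigma>0$,*
$$\langle g_\sigma(x),x-x^*\rangle\ge b\|x-x^*\|\quad\text{whenever }\|x-x^*\|\ge R\sigma. \tag{4.2}$$
*If $b>0$, then $\limsup_k\|x^{i,k}-x^*\|\le R\sigma_\infty$ a.s. If $b\le0$, then $\limsup_k\|x^{i,k}-x^*\|/T_k\le-b$ a.s.*

*Proof.* Let $r_k=\|x^k-x^*\|$, and fix $\varrho>R\sigma_\infty$ and $\varepsilon>0$. For large $k$ with $r_k\ge\varrho$, we use (4.2), (2.3) and $\sqrt{r^2+y}\le r+y/(2r)$ to get
$$\|x^k-x^*-\alpha_kg_{\sigma_k}(x^k)\|\le r_k-b\alpha_k+\frac{\alpha_k^2\Lambda^2\kappa^2}{2\varrho}\le r_k-(b-\varepsilon)\alpha_k .$$
For large $k$ with $r_k<\varrho$, the left side is at most $\varrho+\varepsilon$. Thus there is $K$ such that $\sum_{k\ge K}\|h^k\|\le\varepsilon$ and
$$r_{k+1}\le\max\{r_k-(b-\varepsilon)\alpha_k,\ \varrho+\varepsilon\}+\|h^k\|,\qquad k\ge K.$$
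If $b>\varepsilon$, then (2.1) gives $\limsup_kr_k\le\varrho+2\varepsilon$. If $b\le0$, induction gives $r_k\le\max\{r_K,\varrho+\varepsilon\}+(\varepsilon-b)T_k+\varepsilon$. Letting $\varepsilon\downarrow0$ and $\varrho\downarrow R\sigma_\infty$ proves both claims. ∎

## 5 The sharp threshold for forward differences

Define
$$\kappa_d=\sqrt{\frac d{d-1}},\qquad V=V(d,\kappa)=\sqrt{(d-1)(\kappa^2-1)}-1 .$$
Note that $V$ has the sign of $\kappa-\kappa_d$.

### 5.1 Convergence below the threshold

**Theorem 5.1.** *Run Algorithm 1 with forward differences on $f\in\mathcal F_d(\kappa)$, under Assumptions 1 and 2. The following hold a.s. for all $i\in[N]$.*

*(i) If $\kappa<\kappa_d$, then $\limsup_k\|x^{i,k}-x^*\|\le R\sigma_\infty$, where $R$ depends only on $d$ and $\kappa$. In particular, $x^{i,k}\to x^*$ if $\sigma_k\to0$.*

*(ii) If $\kappa\ge\kappa_d$, then $\limsup_k\|x^{i,k}-x^*\|/T_k\le V$.*

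*Proof.* Fix $\varepsilon\in(0,1)$. Let $\|x-x^*\|\ge(1+\kappa)\sigma/\varepsilon$, and put $\nu=(x-x^*)/\|x-x^*\|$. By the mean value theorem for convex functions, $[g_\sigma(x)]_l=\langle p^l,e_l\rangle$, where $p^l$ is a subgradient at a point of the segment $[x,x+\sigma e_l]$.

Write $p^l=a_l\nu+q^l$ with $q^l\perp\nu$. Lemma 2.1 gives $a_l\ge1-\varepsilon$ and $\|q^l\|^2\le\kappa^2-(1-\varepsilon)^2$. Since $q^l\perp\nu$, we have $|\langle q^l,e_l\rangle|\le\|q^l\|\sqrt{1-\nu_l^2}$. The Cauchy–Schwarz inequality gives $\sum_l|\nu_l|\sqrt{1-\nu_l^2}\le\sqrt{d-1}$. Consequently,
$$\langle g_\sigma(x),\nu\rangle=\sum_la_l\nu_l^2+\sum_l\nu_l\langle q^l,e_l\rangle\ge1-\varepsilon-\sqrt{(d-1)\big(\kappa^2-(1-\varepsilon)^2\big)}=:b_\varepsilon .$$
Thus (4.2) holds with $b=b_\varepsilon$ and $R=(1+\kappa)/\varepsilon$. Since $b_\varepsilon\uparrow-V$ as $\varepsilon\downarrow0$, both assertions follow from Lemma 4.2. ∎

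### 5.2 Almost sure escape above the threshold

Let $u=-\mathbf 1/\sqrt d$ and $P=I_d-uu^\top$. The next lemma shows that a symmetric kink along the diagonal $\mathbb Ru$ attracts every trajectory. The long-time motion is then decided by the estimator on that line.

**Lemma 5.2.** *Let $f$ be $L$-Lipschitz and invariant under permutations of the coordinates, and let $f(x)-\tau\|Px\|$ be convex for some $\tau>0$. Let $g_\sigma$ be the forward or the central difference, and suppose that*
$$-\langle g_\sigma(su),u\rangle\ge b\qquad\text{for all }s\in\mathbb R,\ \sigma>0. \tag{5.1}$$
*If $\sqrt2L\alpha_k\le\sigma_k$ for $k\ge K$, then every solution of (3.1) satisfies, for $k\ge K$,*
$$\langle u,x^k\rangle\ge b\,(T_k-T_K)-\Big(1+\frac{4\sqrt dL}\tau\Big)\Big(\|x^K\|+\sum_{n\ge K}\|h^n\|\Big). \tag{5.2}$$

*Proof.* Let $r=\|Px\|$. We claim that, whenever $x_l\ge x_j$,
$$\frac\tau{r+\sigma}(x_l-x_j)\le[g_\sigma(x)]_l-[g_\sigma(x)]_j\le\frac{\sqrt2L}\sigma(x_l-x_j). \tag{5.3}$$
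For forward differences, the middle term is $(f(x+\sigma e_l)-f(x+\sigma e_j))/\sigma$. Let $\pi$ exchange the coordinates $l$ and $j$. The upper bound follows from $f(x+\sigma e_j)=f(\pi x+\sigma e_l)$ and $\|x-\pi x\|=\sqrt2(x_l-x_j)$.

For the lower bound, we use the standard argument for Schur convexity [16]. The point $x+\sigma e_j$ lies on the segment joining $x+\sigma e_l$ to $\pi(x+\sigma e_l)$. Hence the symmetric convex function $f-\tau\|P\cdot\|$ is no larger at $x+\sigma e_j$ than at $x+\sigma e_l$. Moreover,
$$\|P(x+\sigma e_l)\|^2-\|P(x+\sigma e_j)\|^2=2\sigma(x_l-x_j),$$
and both norms are at most $r+\sigma$. Their difference is therefore at least $\sigma(x_l-x_j)/(r+\sigma)$, which proves (5.3) for forward differences. Applying this result to $f(-\,\cdot)$ at $-x$ gives (5.3) for backward differences, and averaging gives it for central differences.

Put $r_k=\|Px^k\|$. For $k\ge K$, (5.3) shows that the gradient step preserves equality of two coordinates and multiplies each nonzero difference $x^k_l-x^k_j$ by a number in $[0,\,1-\tau\alpha_k/(r_k+\sigma_k)]$. Since $\|Px\|^2=\frac1d\sum_{l<j}(x_l-x_j)^2$, it follows that
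$$r_{k+1}\le r_k-\tau\alpha_k\frac{r_k}{r_k+\sigma_k}+\|h^k\|.$$
Summing over $k$, we obtain
$$\tau\sum_{k\ge K}\alpha_k\frac{r_k}{r_k+\sigma_k}\le\|x^K\|+\sum_{k\ge K}\|h^k\|. \tag{5.4}$$

Each component of $g_\sigma$ is bounded by $L$ and is $(2L/\sigma)$-Lipschitz. With $s=\langle u,x\rangle$, this gives
$$\|g_\sigma(x)-g_\sigma(su)\|\le2\sqrt dL\min\{1,r/\sigma\}\le4\sqrt dL\,\frac r{r+\sigma}.$$
By (5.1),
$$\langle u,x^{k+1}-x^k\rangle\ge b\alpha_k-4\sqrt dL\,\alpha_k\frac{r_k}{r_k+\sigma_k}-\|h^k\|.$$
Summing this inequality and using (5.4) proves (5.2). ∎

For $\kappa>1$, define the norm
$$f_\kappa(x)=\max\{\langle p,x\rangle:\ \|p\|\le\kappa,\ |\langle p,u\rangle|\le1\}.$$
It satisfies $\|x\|\le f_\kappa(x)\le\kappa\|x\|$, so $f_\kappa\in\mathcal F_d(\kappa)$ with $x^*=0$.

**Theorem 5.3.** *Let $\kappa>\kappa_d$. Run Algorithm 1 with forward differences on $f_\kappa$, under Assumptions 1 and 2. Then a.s., for all $i,j\in[N]$,*
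$$\|x^{i,k}-x^{j,k}\|\to0\qquad\text{and}\qquad\frac{\|x^{i,k}\|}{T_k}\to V>0 .$$

*Proof.* Set $\tau=\sqrt{\kappa^2-1}$. Splitting $p$ along $u$ and $u^\perp$ gives
$$f_\kappa(x)=\max_{|a|\le1}\Big(a\langle u,x\rangle+\sqrt{\kappa^2-a^2}\,\|Px\|\Big). \tag{5.5}$$
This function is permutation invariant. Since $\sqrt{\kappa^2-a^2}\ge\tau$, the function $f_\kappa-\tau\|P\cdot\|$ is a maximum of convex functions, and so it is convex.

We have $f_\kappa(su)=|s|$. Taking $a=\pm1$ in (5.5) gives
$$f_\kappa(su+\sigma e_l)\ge\Big|s-\frac\sigma{\sqrt d}\Big|+\tau\sigma\sqrt{\frac{d-1}d}\ge|s|+\frac{\sigma V}{\sqrt d}. \tag{5.6}$$
Every component of $g_\sigma(su)$ is thus at least $V/\sqrt d$, and (5.1) holds with $b=V$. Theorem 4.1 and Lemma 5.2 give consensus and $\liminf_k\|x^{i,k}\|/T_k\ge V$. Theorem 5.1(ii) gives the matching upper bound. ∎

**Remark 5.1.** Theorem 5.1(i) also fails at $\kappa=\kappa_d$. The maximum in (5.5) is attained at $a=1$ when $\|Px\|\le\tau\langle u,x\rangle$. For $\kappa=\kappa_d$ and $s\ge\sqrt d\,\sigma$, both inequalities in (5.6) are therefore equalities, and $g_\sigma(su)=0$. Particles that all start at $su$, with $s\ge\sqrt d\,\sigma_0$, never move.

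Central differences also fail on nearly Euclidean objectives.

**Corollary 5.4.** *Let $d\ge3$ and $\kappa>1+2\sqrt d/(d-2)$. There is $f\in\mathcal F_d(\kappa)$ on which Algorithm 1 with central differences satisfies $\liminf_k\|x^{i,k}\|/T_k>0$ a.s., whenever Assumptions 1 and 2 hold.*

*Proof.* Choose $\tau_1>2\sqrt d/(d-2)$ and $\tau>0$ with $1+\tau_1+\tau\le\kappa$, and set
$$f(x)=\|x\|+\tau_1\max_l(Px)_l+\tau\|Px\|.$$
Since $\max_l(Px)_l\ge0$, we have $f\in\mathcal F_d(\kappa)$. At $x=su$, the $l$-th central difference of $\|Px\|$ is zero, and that of $\max_j(Px)_j$ is $(d-2)/(2d)$. That of $\|x\|$ equals $2x_l/(\|x+\sigma e_l\|+\|x-\sigma e_l\|)$, whose modulus is at most $1/\sqrt d$. Hence (5.1) holds with $b=\tau_1(d-2)/(2\sqrt d)-1>0$. Theorem 4.1 and Lemma 5.2 complete the proof. ∎

### 5.3 Error of the consensus point for summable steps

**Corollary 5.5.** *Let $\kappa>\kappa_d$. Run Algorithm 1 with forward differences on $f_\kappa$, under Assumption 1. Suppose that $\sum_k\alpha_k<\infty$, that $4d^{3/2}\kappa\alpha_k\le(1-\vartheta)\sigma_k$ for all $k$, and that $\|x^{i,0}\|\le R_0$ for all $i$. Then*
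$$\mathbb E\Big[\Big(V\sum_k\alpha_k-f_\kappa(x_\infty)\Big)_+\Big]\le CR_0,$$
*where $C$ depends only on $d,\kappa,\lambda,\delta$. If $\delta=0$, then $\operatorname{ess\,inf}f_\kappa(x_\infty)\ge V\sum_k\alpha_k-CR_0$.*

*Proof.* The step condition allows us to use Theorem 4.1(iii), and Lemma 5.2 with $K=0$ and $b=V$. Let $k\to\infty$ in (5.2) and use $f_\kappa(x)\ge\langle u,x\rangle$. This gives the first bound, conditionally on the initial points, with $C=(1+4\sqrt d\,\kappa/\sqrt{\kappa^2-1})(1+C_0)$. If $\delta=0$, the initial points determine the trajectory, and the second bound follows. ∎

**Remark 5.2.** Take $\lambda=1$, $\delta=0$, constant $\sigma_k$, and positive steps as in Corollary 5.5. Draw the initial points independently and uniformly from a sufficiently small ball around $x^*$. Assumptions 1–4 of [4] then hold, but $\operatorname{ess\,inf}f_\kappa(x_\infty)-f^*$ is bounded away from zero uniformly in $\beta$ and $N$. So the extra hypothesis of [4, Theorem 5.1], which forces $\sum_k\alpha_k\to0$ as $\beta\to\infty$, cannot simply be dropped.

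## 6 General difference formulas

### 6.1 Almost sure escape for every formula

A general formula has no symmetry, and it may hold the particles at several different offsets from a kink. We therefore do not try to locate the trajectory. We choose a kink for which the estimator is bounded away from zero at every offset. Whenever the motion across the kink stops, a motion along it must remain.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{e_1,e_2\}$, which we identify with $\mathbb R^2$. For $n\in\mathbb R^2$, define
$$\Gamma_n(t)=\sum_{j=1}^m\big(t+\langle n,v_j\rangle\big)_+\,\Pi w_j,\qquad t\in\mathbb R .$$
The projected estimator of the function $\langle n,x\rangle_+$ is $\Gamma_n(\langle n,x\rangle/\sigma)$. By (2.2), $\Gamma_n(t)=0$ for all sufficiently negative $t$, and $\Gamma_n(t)=n$ for all sufficiently large $t$. The true subgradients fill the segment $[0,n]$. The next lemma shows that the polygonal path $\Gamma_n$ cannot follow this segment closely for every $n$.

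**Lemma 6.1.** *For every difference formula there are a unit vector $n\in\mathbb R^2$ and $\theta\in[\frac14,\frac34]$ such that*
$$\|\Gamma_n(t)-\theta n\|\ge\frac1{1500\,\Lambda m^2}\qquad\text{for all }t\in\mathbb R .$$

*Proof.* Let $n_\zeta=(1,\zeta)$ for $\zeta\in[0,1]$, and let $\varepsilon=1/(1000\Lambda m^2)$. Call a pair $(\zeta,\theta)\in[0,1]\times[\frac14,\frac34]$ *bad* if $\theta n_\zeta$ is at distance less than $\varepsilon$ from $\Gamma_{n_\zeta}(\mathbb R)$. We show that the bad pairs have area less than $1/2$.

*Step 1: the edges of the path.* For a nonempty proper subset $J\subset[m]$, put
$$W_J=\sum_{j\in J}\Pi w_j,\qquad\ell_J(\zeta)=\|W_J\|\Big(\min_{j\in J}\langle n_\zeta,v_j\rangle-\max_{j\notin J}\langle n_\zeta,v_j\rangle\Big).$$
The function $\ell_J$ is concave, so $I_J=\{\zeta\in[0,1]:\ell_J(\zeta)>0\}$ is an interval.

Away from breakpoints, $\Gamma_{n_\zeta}'(t)=W_J$, where $J=\{j:t+\langle n_\zeta,v_j\rangle>0\}$. The path is not constant, so its image is the union of its nondegenerate edges. There is one such edge for each $J$ with $\zeta\in I_J$. It is parallel to $W_J$ and has length $\ell_J(\zeta)$. For each $\zeta$ there are at most $m$ edges.

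Distinct sets $J$ with $I_J\ne\emptyset$ correspond to distinct cells cut out by the $m$ lines $t+\langle n_\zeta,v_j\rangle=0$ in the $(\zeta,t)$-plane. There are at most $1+m(m+1)/2\le m^2$ cells, because (2.2) forces $m\ge3$. Below, sums run over these sets $J$.

*Step 2: the length of the path.* Fix $\zeta$ and $l\in\{1,2\}$. Let $G$ be the $l$-th component of $\Gamma'_{n_\zeta}$, which has compact support, and put $\psi(y)=\int_{-\infty}^y\operatorname{sign}G(-z)\,\mathrm dz$. Then
$$\sum_j\psi(\langle n_\zeta,v_j\rangle)\,[w_j]_l=\int_{\mathbb R}\operatorname{sign}G(-z)\sum_{j:\,z<\langle n_\zeta,v_j\rangle}[w_j]_l\,\mathrm dz=\int_{\mathbb R}|G| .$$
The function $\psi(\langle n_\zeta,\cdot\rangle)$ is $\sqrt2$-Lipschitz, so $\int|G|\le\sqrt2\Lambda$. Adding the two components shows that the path has length at most $3\Lambda$. With $S_J=\int_{I_J}\ell_J(\zeta)\,\mathrm d\zeta$, we obtain
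$$\sum_JS_J\le3\Lambda. \tag{6.1}$$
If $\ell_J^*=\sup_{I_J}\ell_J$, concavity also gives
$$\ell_J^*\,|I_J|\le2S_J. \tag{6.2}$$

*Step 3: the bad area.* Let $\nu=(\nu_1,\nu_2)$ be a unit normal to $W_J$. There is $\zeta_J\in\mathbb R$ such that
$$|\langle\nu,n_\zeta\rangle|\ge\tfrac12|\zeta-\zeta_J|\qquad\text{for }\zeta\in[0,1].$$
Indeed, if $|\nu_2|\ge\frac12$, take $\zeta_J=-\nu_1/\nu_2$. Otherwise $|\nu_1+\nu_2\zeta|\ge(\sqrt3-\zeta)/2$, and $\zeta_J=1$ works.

Fix $\zeta\in I_J$ with $\zeta\ne\zeta_J$. The $\varepsilon$-neighborhood of the edge indexed by $J$ has diameter at most $\ell_J^*+2\varepsilon$, and it lies in a strip of width $2\varepsilon$ with normal $\nu$. Since $\|n_\zeta\|\ge1$, the set of $\theta$ for which $\theta n_\zeta$ lies in this neighborhood has measure at most
$$\min\Big\{\ell_J^*+2\varepsilon,\ \frac{4\varepsilon}{|\zeta-\zeta_J|}\Big\}\le2\varepsilon+2\sqrt{\frac{\varepsilon\ell_J^*}{|\zeta-\zeta_J|}} .$$
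We integrate over $I_J$ and sum over $J$, using $\sum_J|I_J|\le m$ and $\int_{I_J}|\zeta-\zeta_J|^{-1/2}\,\mathrm d\zeta\le2\sqrt{2|I_J|}$. By (6.2), the Cauchy–Schwarz inequality and (6.1), the bad area is at most
$$2\varepsilon m+8\sum_J\sqrt{\varepsilon S_J}\le2\varepsilon m+8\sqrt{3\varepsilon\Lambda m^2}\le0.002+8\sqrt{0.003}<\frac12 .$$

Hence some pair $(\zeta,\theta)$ is not bad. Put $n=n_\zeta/\|n_\zeta\|$. Since $\Gamma_n(t)=\Gamma_{n_\zeta}(\|n_\zeta\|t)/\|n_\zeta\|$, we have $\|\Gamma_n(t)-\theta n\|\ge\varepsilon/\sqrt2$ for all $t$, which gives the result. ∎

**Theorem 6.2.** *For every difference formula with $m$ nodes and norm $\Lambda$, there is a positively homogeneous $f\in\mathcal F_d(3400\Lambda^2m^2)$, depending only on the formula, with the following property. Whenever Assumptions 1–3 hold, Algorithm 1 satisfies a.s., for all $i,j\in[N]$,*
$$\|x^{i,k}-x^{j,k}\|\to0\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{\|x^{i,k}\|}{T_k}\ge\Lambda .$$

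*Proof.* Take $n$ and $\theta$ from Lemma 6.1, let $M=4500\Lambda^2m^2$, and define
$$f(x)=\|x\|+M\big(\langle n,x\rangle_+-\theta\langle n,x\rangle\big).$$
The bracket is convex, nonnegative and $\frac34$-Lipschitz. Thus $f\in\mathcal F_d(3400\Lambda^2m^2)$ with $x^*=0$. Consensus follows from Theorem 4.1.

Let $n^\perp\in\mathbb R^2$ be a unit vector orthogonal to $n$. Define bounded continuous functions $A$ and $B$ by
$$M(\Gamma_n(t)-\theta n)=A(t)\,n+B(t)\,n^\perp .$$
Lemma 6.1 gives
$$A(t)^2+B(t)^2\ge9\Lambda^2\qquad\text{for all }t. \tag{6.3}$$
For all sufficiently large $t$, we also have
$$A(t)=M(1-\theta)\ge2\Lambda,\qquad A(-t)=-M\theta\le-2\Lambda. \tag{6.4}$$

Put $\xi_k=\langle n,x^k\rangle/\sigma_k$. By linearity of the formula,
$$\Pi g_{\sigma_k}(x^k)=A(\xi_k)\,n+B(\xi_k)\,n^\perp+q^k,\qquad\|q^k\|\le\Lambda, \tag{6.5}$$
where $q^k$ is the projected estimator of the Euclidean norm. Set $\gamma_k=\alpha_k/\sigma_{k+1}$ and $\chi_k=\langle n,h^k\rangle/\sigma_{k+1}$. By (3.1) and Assumption 3,
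$$\xi_{k+1}=\xi_k+\gamma_k\big(\epsilon_k\xi_k-A(\xi_k)-\langle n,q^k\rangle\big)+\chi_k. \tag{6.6}$$
Here $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, while $\sum_k|\chi_k|<\infty$ by Theorem 4.1(ii). Let
$$I=[\liminf_k\xi_k,\ \limsup_k\xi_k]\subset[-\infty,\infty].$$

*Step 1: $|A(t)|\le\Lambda$ for every real $t\in I$.* We use a crossing argument familiar from scalar stochastic approximation. Suppose $A(t)>\Lambda$. Choose $b,\varrho>0$ with $A\ge\Lambda+2b$ on $[t-3\varrho,t+3\varrho]$. For large $k$, if $\xi_k$ lies in this interval, then (6.6) gives $\xi_{k+1}\le\xi_k-b\gamma_k+|\chi_k|$. If instead $\xi_k<t-3\varrho$, it gives
$$\xi_{k+1}\le(1+\gamma_k\epsilon_k)(t-3\varrho)+\gamma_k(\sup|A|+\Lambda)+|\chi_k|\le t-2\varrho+|\chi_k| .$$
So there is $K$ with $\sum_{k\ge K}|\chi_k|\le\varrho$ such that, whenever $k\ge K$ and $\xi_k\le t+3\varrho$,
$$\xi_{k+1}\le\max\{\xi_k-b\gamma_k,\ t-2\varrho\}+|\chi_k| .$$
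Suppose $\xi_{k_0}\le t+\varrho$ for some $k_0\ge K$. Induction with (2.1) shows that all later terms are at most $t+2\varrho$, and (2.1) then gives $\limsup_k\xi_k\le t-\varrho$. If there is no such $k_0$, then $\liminf_k\xi_k\ge t+\varrho$. In both cases $t\notin I$. The case $A(t)<-\Lambda$ is symmetric.

*Step 2: $I$ is a bounded interval.* By Step 1 and (6.4), the only alternatives are $\xi_k\to+\infty$ and $\xi_k\to-\infty$. In the first case, for all large $k$, we have $\langle n,x^k\rangle>0$ and
$$\langle n,x^{k+1}-x^k\rangle\le-\Lambda\alpha_k+\|h^k\|$$
by (6.4) and (6.5). This is impossible, since $\sum_k\alpha_k=\infty$ and $\sum_k\|h^k\|<\infty$. The second case is symmetric.

*Step 3: escape.* By Step 1 and (6.3), $|B|\ge\sqrt8\,\Lambda$ on $I$. As $I$ is connected, $B$ has constant sign there. Replacing $n^\perp$ by $-n^\perp$ if necessary, we may assume that this sign is negative. Since $\operatorname{dist}(\xi_k,I)\to0$, we have $B(\xi_k)\le-2\Lambda$ for all large $k$. Then (6.5) yields
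$$\langle n^\perp,x^{k+1}-x^k\rangle\ge\Lambda\alpha_k-\|h^k\| .$$
Summing over $k$ and dividing by $T_k$ completes the proof. ∎

### 6.2 Optimality in the plane

Identify $\mathbb R^2$ with $\mathbb C$. For $m\ge3$, consider
$$v_j=\mathrm e^{2\pi\mathrm ij/m},\qquad w_j=\frac2mv_j,\qquad j\in[m]. \tag{6.7}$$
This is the trapezoidal rule for the ball-smoothed gradient discussed in [5]. It satisfies (2.2), and its norm is at most $2$.

**Theorem 6.3.** *Let $d=2$ and $1\le\kappa<m^2/15$. Run Algorithm 1 with the formula (6.7) on $f\in\mathcal F_2(\kappa)$, under Assumptions 1 and 2. Then a.s., for all $i\in[N]$,*
$$\limsup_{k\to\infty}\|x^{i,k}-x^*\|\le R\sigma_\infty,$$
*where $R$ depends only on $m$ and $\kappa$.*

*Proof.* Fix $x$ and $\sigma$, and let $\psi(\phi)=f(x+\sigma\mathrm e^{\mathrm i\phi})/\sigma$. For $p\in\partial f(x+\sigma\mathrm e^{\mathrm i\phi})$ and $y\in\mathbb R$,
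$$\psi(\phi+y)+\psi(\phi-y)-2\psi(\phi)\ge2(\cos y-1)\langle p,\mathrm e^{\mathrm i\phi}\rangle\ge-\kappa y^2 .$$
Hence $\psi(\phi)+\kappa\phi^2/2$ is convex. The distribution $\psi''+\kappa$ is therefore a nonnegative measure on the circle, with mass $2\pi\kappa$. It follows that the Fourier coefficients $\hat\psi(q)=\frac1{2\pi}\int_0^{2\pi}\psi(\phi)\mathrm e^{-\mathrm iq\phi}\,\mathrm d\phi$ satisfy $|\hat\psi(q)|\le\kappa/q^2$ for $q\ne0$.

Inserting the absolutely convergent Fourier series into the formula gives the classical aliasing identity
$$g_\sigma(x)=2\sum_{q\in\mathbb Z}\hat\psi(qm-1).$$
By the divergence theorem, $\bar g:=2\hat\psi(-1)$ is the average of $\nabla f$ over the disc of radius $\sigma$ around $x$. Since $|qm-1|\ge\frac23|q|m$ for $q\ne0$,
$$\|g_\sigma(x)-\bar g\|\le2\kappa\cdot\frac9{4m^2}\cdot\frac{\pi^2}3\le\frac{15\kappa}{m^2}.$$
Averaging Lemma 2.1 over the disc, we conclude that
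$$\langle g_\sigma(x),x-x^*\rangle\ge\Big(1-\frac{15\kappa}{m^2}\Big)\|x-x^*\|-(1+\kappa)\sigma .$$
Thus (4.2) holds with some $b>0$ and some $R$ depending only on $m$ and $\kappa$. Lemma 4.2 gives the result. ∎

**Remark 6.1.** Fix $\Lambda_0\ge2$ and let Assumptions 1–3 hold. By Theorems 6.2 and 6.3, among planar formulas of norm at most $\Lambda_0$, the least number of nodes that keeps the iterates a.s. bounded on every $f\in\mathcal F_2(\kappa)$ is of order $\sqrt\kappa$.

## 7 Conclusion

For nonsmooth objectives, the extra step of the ESCBO algorithm cannot in general be analyzed as a descent step, even under convexity and with vanishing difference intervals. Under Assumptions 1 and 2, forward differences give limiting error $\mathcal O(\sigma_\infty)$ on all of $\mathcal F_d(\kappa)$, from all initial data, exactly when $\kappa<\sqrt{d/(d-1)}$. Above this value, the worst escape speed is $\sqrt{(d-1)(\kappa^2-1)}-1$. Under Assumptions 1–3, every fixed linear formula that is exact on affine functions suffers almost sure escape on some convex objective, and our bound on the conditioning has the optimal order in the plane for formulas of bounded norm.

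The optimal dependence on $m$ for $d\ge3$ remains open. Our results do not cover nonlinear estimators, estimators redrawn at each iteration, or steps that stay large relative to $\sigma_k$.
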